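# OPTIMAL DATA-DEPENDENT BOUNDS AND THE COMPLEXITY RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when a uniform error bound has to be computed from the sample alone. If the complexity radius $r^*$ of a loss class is known, all functions with zero empirical error can be guaranteed an error of about $r^*$. We show that the best guarantee computable from the data is, to first order, $27r^*/4$. A bound based on unequal splits of the sample attains this constant, and no valid bound has a smaller one, even for finite classes of classifiers. More generally, we find the optimal bound at every level of empirical error, in terms of the upward and downward local deviations of the class.

*Key words and phrases:* Statistical learning theory, complexity radius, Rademacher averages, data-dependent bounds, minimax lower bounds.

## 1. Introduction

A learning algorithm chooses a function after seeing the data, so that its empirical error may be much smaller than its expected error. The usual remedy is to bound the difference for all the functions of a class at once. Concentration inequalities reduce this to the study of an expected supremum, which Bousquet (2003) proposes as the ideal notion of size of the class. Restricting the supremum to functions with small error leads to a fixed point, the *complexity radius*.

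Both quantities depend on the unknown distribution, and a usable bound has to replace them by statistics. This is normally done with Rademacher averages, at the cost of several constant factors. Such constants are commonly blamed on the proofs. Bousquet (2003), who closes by asking for an empirical counterpart of the complexity radius, regards the constants in error bounds as being mostly artifacts.

We ask how much of this loss is unavoidable. Suppose that a bound may use the sample and the class in any way, with unlimited computation, and is only required to be correct with high probability under every distribution. How close can it come to the bound that we would write if we knew the complexity radius?

This question has an exact answer. For functions that make no error on the sample, the complexity term must be multiplied by $27/4$. The factor tends to $4$ when the empirical error is large compared with the radius, and we give the whole curve in between. Without localization, the factor $4$ that separates the two sides of the symmetrization inequality cannot be reduced by any other method.

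The answer also tells us which quantities must enter a bound. An error bound only has to protect against functions that look better on the sample than they are. Yet a bound computed from the data must also pay for the functions that look worse than they are, in a proportion that we determine.

The optimal bound is simple. One splits the sample in two, keeps the functions with small error on one part, and records their largest error on the other. The main work is to show that nothing does better. For this we disguise a class on which no learning is possible as a class with small deviations.

Section 2 sets up the problem and Section 3 presents the tool behind the lower bound. Section 4 reviews earlier results. Section 5 states and discusses the main result, and the proofs are collected in the Appendix.

## 2. Preliminaries

### 2.1 *Notation and definitions*

We observe $n\ge2$ independent input-output pairs with distribution $P$, and denote by $P_n$ their empirical measure. The loss class $\mathcal F$ is a countable set of measurable functions with values in $[0,1]$. Thus $Pf$ is the expected error and $P_nf$ the empirical error. A supremum over the empty set is $0$.

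The downward and upward local deviations of $\mathcal F$ are
$$\psi^-(r)=\mathbb E\Big[\sup_{f\in\mathcal F:Pf\le r}Pf-P_nf\Big],\qquad \psi^+(r)=\mathbb E\Big[\sup_{f\in\mathcal F:Pf\le r}P_nf-Pf\Big].$$
We write $\psi(r)$ for the same quantity with $|Pf-P_nf|$, and $D^\pm=\psi^\pm(1)$. The ideal size of the class is $D^-$.

Bousquet (2003, Theorem 5.1) takes a non-decreasing $\phi\ge\psi$ such that $\phi(r)/\sqrt r$ is non-increasing, and defines the complexity radius as its largest fixed point. If that fixed point is $\rho$, then $\phi$ lies below
$$w_\rho(r)=\sqrt{\rho\max(r,\rho)},$$
which is a function of the same kind with the same fixed point. The best choice of $\phi$ therefore gives
$$r^*=\min\{\rho\ge0:\ \psi\le w_\rho\},$$
and this is what we call the *complexity radius*.

We also use more general majorants. A *modulus* is a non-negative, non-decreasing function $\phi$ on $[0,\infty)$ such that $\phi(r)/r$ is non-increasing for $r>0$. Non-negative constants and the functions $w_\rho$ are moduli.

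### 2.2 *Bounds computed from the data*

A *valid bound at level $\eta$* is a rule, possibly randomized, that computes from the sample a number $B(f)$ for each $f\in\mathcal F$, in such a way that for every distribution $P$,
$$\mathbb P\big[\forall f\in\mathcal F,\ Pf\le B(f)\big]\ge1-\eta .$$
The rule may depend arbitrarily on $\mathcal F$, $n$ and $\eta$.

Our benchmark is what could be asserted if the local deviations were known. Up to confidence terms, Theorem A.2 below then gives $Pf\le P_nf+\psi^-(Pf)$ for all $f$. In terms of the radius, and to first order, this means
$$Pf\le r^*\ \text{ if }P_nf=0,\qquad Pf\le P_nf+\sqrt{r^*P_nf}\ \text{ if }P_nf\gg r^*. \tag{2.1}$$

All our lower bounds hold for the *coordinate class* $\mathcal F_L$, which consists of the $L$ functions $f_j(x)=x_j$ on $\{0,1\}^L$. This is the loss class of the classifiers that copy one binary feature, when the label is always $0$.

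## 3. Indistinguishable classes of functions

### 3.1 *Result*

Let $K\ge1$ and $1\le M\le N$ be integers, and let $A$ be a set made of $K$ disjoint *cells* of $N$ points each. A subset of $A$ is *light* if it has at most $M$ points in every cell.

A *type* is a vector $\mathbf i=(i_1,\dots,i_K)\in\{0,\dots,M\}^K$. Suppose that a vector $\kappa(\mathbf i)\in\{0,1\}^K$ has been chosen for each type. We say that $v\in\{0,1\}^A$ is *tame* if there is a type $\mathbf i$ such that, for every $k$,

- if $\kappa_k(\mathbf i)=0$, then $v$ has at most $i_k$ ones in cell $k$;
- if $\kappa_k(\mathbf i)=1$, then $v$ has at most $M-i_k$ zeros in cell $k$.

When $N$ is much larger than $M$, a tame vector is nearly constant on each cell.

**THEOREM 3.1.** *For every choice of the map $\kappa$, there are probability measures $\pi$ and $\pi'$ on $\{0,1\}^A$ such that*

1. *$\pi$ is supported on tame vectors;*
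2. *$\pi'$ gives mass at least $6^{-KN}$ to every vector;*
3. *$\pi$ and $\pi'$ have the same marginal on every light subset of $A$.*

### 3.2 *Consequences*

Let $a\ge0$ and $p>0$ with $a+p\le1$. Add two points $\ast$ and $\circ$ to $A$. Let $\mu$ put mass $a$ on $\ast$, mass $1-a-p$ on $\circ$, and spread mass $p$ uniformly over $A$. We extend every $v\in\{0,1\}^A$ by $v(\ast)=1$ and $v(\circ)=0$.

A list $V=(v_1,\dots,v_L)$ of such vectors defines a distribution on $\{0,1\}^L$,
$$Q_V=\text{law of }(v_1(\omega),\dots,v_L(\omega)),\qquad\omega\sim\mu. \tag{3.1}$$
A sample from $Q_V$ comes from independent hidden points $\omega_1,\dots,\omega_n$ with law $\mu$. If $\mu_n$ is their empirical measure, then $Q_Vf_j=\mu v_j$ and $P_nf_j=\mu_nv_j$.

Now draw the entries of $V$ independently. Under $\pi$, every function of $\mathcal F_L$ behaves like a tame vector. Under $\pi'$, if $L$ is large, the class realizes all subsets of $A$ with high probability. Nevertheless, given hidden points that visit a light subset of $A$, the observed sample has exactly the same law in both cases. A valid bound must therefore treat the first situation as if it were the second. We will choose $\kappa$ so that the deviations of tame vectors are as small as possible.

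## 4. Previous work

### 4.1 *Empirical Rademacher bounds*

Let $R_nf=n^{-1}\sum_i\sigma_if(X_i,Y_i)$, where the $\sigma_i$ are independent random signs. Following Koltchinskii (2001), Bartlett *et al.* (2002) and Bartlett and Mendelson (2002), one obtains a valid bound at level $e^{-\varepsilon}$ by adding to $P_nf$ the penalty
$$2\,\mathbb E_\sigma\Big[\sup_{f\in\mathcal F}R_nf\Big]+O\big(\sqrt{(1+\varepsilon)/n}\big). \tag{4.1}$$
By desymmetrization, this penalty is at most $2(D^-+D^+)$, up to a remainder of the same order.

Localized empirical bounds were developed by Koltchinskii and Panchenko (2000), Bousquet *et al.* (2002), Bartlett *et al.* (2005) and Koltchinskii (2006). In particular, Theorems 4.1 and 4.2 of Bartlett *et al.* (2005) give a bound in terms of an empirical fixed point, and show that this fixed point is within a constant factor of its population version. These works settle the order of magnitude. To our knowledge, the best constant achievable by an arbitrary procedure has not been determined.

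Comparing two parts of the sample is the idea behind the maximal discrepancy of Bartlett *et al.* (2002). Parts of unequal sizes appear in Devroye (1982) and in the permutational complexity of Tolstikhin *et al.* (2015). Our upper bound is a localized version of this idea.

### 4.2 *Impossibility results*

Bartlett *et al.* (2010) show that the restriction of a class to the sample does not determine the order of the excess risk of the empirical minimizer. Bartlett and Long (2021) and Gastpar *et al.* (2024) prove that broad families of bounds must sometimes be loose in overparameterized problems. Müller *et al.* (2025) study distribution-free lower confidence bounds on the best risk in a class. These results concern the risk of a selected function, or the best risk, whereas we compare a uniform bound with the actual uniform deviations.

The use of two priors with matching moments is classical (see e.g. Lepski *et al.* (1999)). Distributions on the cube that agree on all small sets of coordinates are familiar from secret sharing (Naor and Shamir (1995), Bogdanov *et al.* (2016)), and Lemma B.1 is a computation of that kind. The additional ingredient in Theorem 3.1 is that the value taken on one cell may depend on the type in all the cells. This freedom yields the exact constants for binary losses.

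## 5. Main result

### 5.1 *Statement*

For non-negative functions $\phi^-,\phi^+$ and $a\ge0$, define
$$\Gamma(a;\phi^-,\phi^+)=\inf_{0<s<1}\ \sup\Big\{q+\frac{\phi^+(q)}{s}\ :\ 0\le q\le a+\frac{\phi^-(q)}{1-s}\Big\}. \tag{5.1}$$
We will show that this is the best error that can be certified at empirical error $a$, when the local deviations are bounded by $\phi^-$ and $\phi^+$.

We first describe the procedure. Fix $\varepsilon>0$ and set
$$\tau=\frac{\varepsilon+\log(4n^2)}{n},\qquad u_s(t)=\big(\sqrt t+\sqrt{\tau/s}\big)^2,\qquad\bar a=\frac{\lceil na\rceil}{n}.$$
For $1\le k<n$, let $P'_k$ and $P''_k$ be the empirical measures of the first $k$ and of the last $n-k$ observations. Define
$$S_k(a)=\sup\big\{P'_kg:\ g\in\mathcal F,\ P''_kg\le u_{1-k/n}(\bar a)\big\},\qquad \widehat B(a)=\min\Big\{1,\ \min_{1\le k<n}u_{k/n}(S_k(a))\Big\}.$$

**THEOREM 5.1.** *For every class $\mathcal F$ and every $P$, the following two statements hold together with probability at least $1-e^{-\varepsilon}$.*

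(i) *For all $f\in\mathcal F$, $Pf\le\widehat B(P_nf)$.*

(ii) *For all non-decreasing $\phi^\pm\ge\psi^\pm$, all $\delta\in(0,1]$ and all $a\in[0,1]$, we have $\widehat B(a)\le\Gamma(a;\tilde\phi^-,\tilde\phi^+)$, where*
$$\tilde\phi^\pm(r)=(1+\delta)^3\phi^\pm(r+1/n)+10\sqrt{\tau\min(r,1)}+16\tau/\delta .$$

The next theorem is the converse.

**THEOREM 5.2.** *For every $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. Let $\phi^-,\phi^+$ be moduli, and let $a\ge0$ and $p>0$ satisfy*
$$a+p\le1,\qquad a+p<\Gamma(a;\phi^-,\phi^+),\qquad np^2\ge C(a+p).$$
*Then there is $L\le e^{Cnp}$ such that, for every valid bound $B$ at level $\eta$ on $\mathcal F_L$, some distribution $Q$ has the two properties below, the sample being drawn from $Q$.*

(i) *There is a random variable $\xi\ge0$ with $\mathbb E[\xi]\le\delta p$ such that all $f\in\mathcal F_L$ satisfy $Qf\ge a$ and*
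$$-\phi^-(Qf+\delta p)-\xi\ \le\ P_nf-Qf\ \le\ \phi^+(Qf+\delta p)+\xi .$$

(ii) *With probability at least $1-\eta-\delta$, some $f\in\mathcal F_L$ satisfies*
$$P_nf\le a+\delta p\,\mathbf 1_{a>0}\qquad\text{and}\qquad B(f)\ge a+(1-\delta)p .$$

The condition on $n$ only asks that $p$ be large compared with the sampling fluctuation of a single function of mean $a+p$.

To specialize to the complexity radius, put
$$H(a,\rho)=\inf_{0<s<1}\frac{\rho+\sqrt{\rho^2+4(1-s)^2a\rho}}{2s(1-s)^2}.$$
This function satisfies
$$H(0,\rho)=\frac{27}{4}\rho,\qquad 4\sqrt{a\rho}\le H(a,\rho)\le4\rho+4\sqrt{\rho^2+a\rho}. \tag{5.2}$$

**COROLLARY 5.1.** (i) *For every $\mathcal F$ and $P$, with probability at least $1-e^{-\varepsilon}$, all $f\in\mathcal F$ satisfy*
$$Pf\le\widehat B(P_nf)\le P_nf+H\Big(P_nf,\big(\sqrt{r^*}+35\sqrt\tau\big)^2\Big).$$

(ii) *For every $\delta\in(0,1)$ there is $C$ with the following property. Let $a\ge0$, $\rho\ge C/n$ and $H=H(a,\rho)\le1-a$. Then there is $L\le e^{CnH}$ such that, for every valid bound $B$ at level $\eta$ on $\mathcal F_L$, there is a distribution with $r^*\le\rho$ under which, with probability at least $1-\eta-\delta$, some $f$ satisfies*
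$$P_nf\le a+\delta H\,\mathbf 1_{a>0}\qquad\text{and}\qquad B(f)\ge a+(1-\delta)H .$$

Comparing (5.2) with (2.1) gives the factors $27/4$ and $4$ announced in the Introduction. Constant moduli give the result without localization.

**COROLLARY 5.2.** (i) *For every $\mathcal F$ and $P$, with probability at least $1-e^{-\varepsilon}$, all $f\in\mathcal F$ satisfy*
$$Pf\le\widehat B(P_nf)\le P_nf+\Big(\sqrt{D^-+33\sqrt\tau}+\sqrt{D^++33\sqrt\tau}\Big)^2 .$$

(ii) *For every $\delta\in(0,1)$ there is $C$ with the following property. Let $\alpha,\beta\ge0$ and $G=(\sqrt\alpha+\sqrt\beta)^2\in[C/n,1]$. Then there is $L\le e^{CnG}$ such that, for every valid bound $B$ at level $\eta$ on $\mathcal F_L$, there is a distribution with $D^-\le\alpha+\delta G$ and $D^+\le\beta+\delta G$ under which, with probability at least $1-\eta-\delta$, some $f$ has $P_nf=0$ and $B(f)\ge(1-\delta)G$.*

### 5.2 *Discussion*

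The constant $27/4$ comes from the split $s=1/3$. A function that makes no error on two thirds of the sample has expected error at most about $9r^*/4$. At that level the local deviation is at most $3r^*/2$, and it can be three times larger on the remaining third. This gives $9/4+9/2=27/4$. The balanced split, which is the one imitated by symmetric signs, gives $8$ in the same computation.

The optimal global penalty is $(\sqrt{D^-}+\sqrt{D^+})^2$. When $D^-=D^+$ this is four times the ideal size, so the guarantee $2(D^-+D^+)$ for the Rademacher penalty (4.1) cannot be improved. Otherwise it is smaller than that guarantee, by a factor of up to $2$. Taking $\alpha=0$ in Corollary 5.2 shows that no multiple of $D^-$ alone can be certified.

The classes in the lower bound are as small as they can be. For $a=0$, Corollary 5.1 uses $\log L=O(n\rho)$. A union bound certifies the error $(\log L+\varepsilon)/n$ for all functions with $P_nf=0$, so the order of $\log L$ cannot be reduced.

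Rough prior knowledge of the radius does not help either. For $a=0$, the proof uses the validity of $B$ only under distributions (3.1), for which $\psi\le p+\sqrt{p/n}$. Corollary 5.1(ii) with $a=0$ thus remains true if $B$ is only required to be valid when $r^*\le7\rho$.

The results have three limitations. First, optimality is meant in the worst case over problems with given moduli. Special problems allow better bounds, for instance those where the bootstrap is consistent (Chernozhukov *et al.* (2013)). Second, the lower bound concerns statements that hold for all functions simultaneously, and the output of a particular algorithm may admit a better guarantee. Third, the two parts of Corollary 5.1 match only when $nr^*$ is large compared with $\varepsilon+\log n$. We have not optimized the remainder terms.

### 5.3 *Sketch of the proof*

By Jensen's inequality, the expected deviations on a fraction $s$ of the sample are at most $1/s$ times those on the whole sample. Hence a function with error at most $a$ on the second part has a mean $q$ that satisfies the constraint in (5.1). Its error on the first part is then at most $q+\phi^+(q)/s$. The procedure is valid because the worst function selected by the second part is independent of the first.

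For the converse, we must hide a function that vanishes on the observed points of $A$ and equals $1$ on the rest of $A$. On another sample, such a function could show any proportion $s$ of ones in $A$. We have to explain each of these patterns by a function with small deviations.

Start from a function of mean $q$ that is constant on each cell, and correct it at the points where it disagrees with the pattern. This creates an upward deviation of about $s(a+p-q)$ and a downward deviation of about $(1-s)(q-a)$. The condition $a+p<\Gamma$ says that for every $s$ some $q$ makes both affordable. Theorem 3.1 then assembles these separate explanations into a single random class.

## 6. Conclusion

We have identified, to first order, the best uniform error bound that can be computed from a sample, as a function of the local deviations of the class. The factor $4$ for the ideal size and the factor $27/4$ for the complexity radius are forced by the ignorance of the distribution.

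It would be interesting to know the corresponding constants for structured classes such as halfspaces, and for classes of excess losses, whose elements are not non-negative.

## Appendix

## A. Concentration inequalities

**THEOREM A.1.** (Hoeffding (1963)) *Let $W$ be the average of $l$ variables in $[0,1]$, which are either i.i.d. with mean $m$ or drawn without replacement from a population with mean $m$. For $x>0$, each of the events $\sqrt W>\sqrt m+\sqrt{x/l}$ and $\sqrt m>\sqrt W+\sqrt{x/l}$ has probability at most $e^{-x}$.*

Indeed, in both cases Hoeffding's results give $\mathbb E[e^{\lambda lW}]\le\exp(lm(e^\lambda-1))$ for all real $\lambda$. The resulting Chernoff exponent at $t$ is $l(t\log(t/m)-t+m)$, which is at least $l(\sqrt t-\sqrt m)^2$.

**THEOREM A.2.** (Bousquet (2002)) *Let $\mathcal H$ be a countable class of functions with $Ph=0$, $|h|\le1$ and $Ph^2\le t$. Let $Z=\sup_{h\in\mathcal H}P_lh$ for an i.i.d. sample of size $l$. For $x>0$, with probability at least $1-e^{-x}$, for all $\delta>0$,*
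$$Z\le(1+\delta)\mathbb E[Z]+\sqrt{\frac{2tx}{l}}+\Big(\frac13+\frac1\delta\Big)\frac xl .$$

## B. Proofs

We begin with a single cell. Let $e_i$ be the uniform distribution on the vectors of $\{0,1\}^M$ with exactly $i$ ones. For a signed measure, $\|\cdot\|$ is the sum of the absolute values of its masses.

**LEMMA B.1.** *For $0\le i\le M\le N$ there are signed measures $\nu_i^0,\nu_i^1$ on $\{0,1\}^N$, of norm at most $3^N$, whose marginal on any $M$ coordinates is $e_i$. The first is supported on vectors with at most $i$ ones, and the second on vectors with at most $M-i$ zeros.*

PROOF. Let $U_j$ be uniform on the vectors of $\{0,1\}^N$ with exactly $j$ ones, and set
$$\nu_i^0=\sum_{l=0}^i\frac{\binom il\binom Nl}{\binom Ml}\sum_{j=0}^l(-1)^{l-j}\binom ljU_j .$$
The support is as required. Since $\binom il\le\binom Ml$, the norm is at most $\sum_l\binom Nl2^l\le3^N$.

Let $I$ be a set of $t\le M$ coordinates. The monomial $\prod_{\omega\in I}v(\omega)$ has mean $\binom jt/\binom Nt$ under $U_j$. Moreover $\sum_j(-1)^{l-j}\binom lj\binom jt$ equals $1$ if $l=t$ and $0$ otherwise. The integral of this monomial under $\nu_i^0$ is therefore $\binom it/\binom Mt$, which is also its mean under $e_i$. Monomials span the functions of $M$ coordinates, so the marginal is $e_i$.

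Finally, take for $\nu_i^1$ the image of $\nu^0_{M-i}$ under $v\mapsto1-v$. □

PROOF OF THEOREM 3.1. Let $b_i=2^{-M}\binom Mi$ and define
$$\nu=\sum_{\mathbf i}\Big(\prod_{k=1}^Kb_{i_k}\Big)\bigotimes_{k=1}^K\nu_{i_k}^{\kappa_k(\mathbf i)} .$$
This signed measure is supported on tame vectors, and $\|\nu\|\le3^{KN}$. On a set with exactly $M$ points in each cell, its marginal is
$$\sum_{\mathbf i}\Big(\prod_kb_{i_k}\Big)\bigotimes_ke_{i_k}=\bigotimes_k\Big(\sum_ib_ie_i\Big),$$
whatever $\kappa$ is. This is the uniform distribution. Hence $\nu$ has total mass $1$, and it has the same marginals on light sets as the uniform distribution $U$ on $\{0,1\}^A$.

Write $\nu=\nu_+-\nu_-$ for its decomposition into positive and negative parts, and let $z=\|\nu_+\|=1+\|\nu_-\|\le3^{KN}$. Then $\pi=\nu_+/z$ and $\pi'=(U+\nu_-)/z$ are probability measures with the first two properties. The third follows from $\pi-\pi'=(\nu-U)/z$. □

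The next lemma is the only place where the definition of $\Gamma$ enters the lower bound.

**LEMMA B.2.** *Let $\phi^\pm$ be moduli, $a\ge0$, $p>0$ and $a+p<\Gamma(a;\phi^-,\phi^+)$. For every $s\in[0,1]$ there is $q\in[a,a+p]$ such that*
$$s(a+p-q)\le\phi^+(q),\qquad(1-s)(q-a)\le\phi^-(q). \tag{B.1}$$

PROOF. Take $q=a$ if $s=0$, and $q=a+p$ if $s=1$. For $0<s<1$, definition (5.1) provides some $q'\ge0$ satisfying (B.1). If $q'<a$, then $q=a$ works because $\phi^+$ is non-decreasing. If $q'>a+p$, then $q=a+p$ works because
$$\frac{\phi^-(q)}q\ge\frac{\phi^-(q')}{q'}\ge(1-s)\Big(1-\frac a{q'}\Big)\ge(1-s)\Big(1-\frac aq\Big).\qquad\square$$

PROOF OF THEOREM 5.2. It is enough to take $\delta<1/10$ and to prove the conclusions with $10\delta$ in place of $\delta$. We proceed in four steps.

*1. Parameters.* Set
$$K=\lceil\delta^{-2}\rceil,\qquad c=\frac{np}K,\qquad M=\lceil(1+\delta)c\rceil,\qquad N=\lceil M/\delta\rceil,\qquad L=7^{KN}.$$
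The hypothesis gives $np\ge C$ and $a/n\le p^2/C$, and we have $KN\ge np$. By taking $C$ large in terms of $\delta$, we can thus ensure that
$$c\ge K/\delta^3,\qquad a/n\le\delta^3p^2,\qquad2^{KN}\exp\big(-(7/6)^{KN}\big)\le\delta. \tag{B.2}$$
Then $KM\le(1+2\delta)np$ and $KN\le3np/\delta$. In particular $L\le e^{Cnp}$ if $C\ge6/\delta$. We use the notation of Section 3.

*2. Choice of $\kappa$.* Given a type $\mathbf i$, let $s=(KM)^{-1}\sum_ki_k$. Let $q$ be given by Lemma B.2, and put $\theta=(q-a)/p\in[0,1]$. If $\kappa_1,\dots,\kappa_K$ are independent Bernoulli variables with mean $\theta$, then
$$\frac1K\sum_k\kappa_k-\theta\qquad\text{and}\qquad\frac1{KM}\sum_k\kappa_ki_k-\theta s \tag{B.3}$$
are centered, and their variances add up to at most $1/(2K)\le\delta^2$. We choose for $\kappa(\mathbf i)$ a realization for which both have absolute value at most $\delta$.

*3. Deviations of tame vectors.* Let $v$ be tame with type $\mathbf i$, and let $s,q,\theta,\kappa$ be attached to this type. Let $v_0$ be the vector equal to $\kappa_k$ on cell $k$. Then $v=v_0+\mathbf 1_{E^+}-\mathbf 1_{E^-}$ for two light sets $E^\pm$. By (B.3),
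$$|E^+|\le\sum_k(1-\kappa_k)i_k\le KM\big((1-\theta)s+\delta\big),$$
$$|E^-|\le\sum_k\kappa_k(M-i_k)\le KM\big(\theta(1-s)+2\delta\big).$$
Now $p(1-\theta)=a+p-q$ and $p\theta=q-a$. Using $KM\le(1+2\delta)np$ and (B.1), we obtain
$$|E^\pm|/n\le\phi^\pm(q)+6\delta p .$$
Also $\mu(E^\pm)\le pM/N\le\delta p$. Together with (B.3), this gives $q\le\mu v+2\delta p$.

Let $n_k$ be the number of hidden points that fall in cell $k$, and let $J$ be the number of pairs $l<l'$ with $\omega_l=\omega_{l'}\in A$. Since $j\le1+\binom j2$ for every integer $j\ge0$, we have $n\mu_n(E)\le|E|+J$ for every $E\subset A$. Furthermore
$$|\mu_nv_0-\mu v_0|\le|\mu_n(\ast)-a|+\frac1n\sum_k|n_k-c| .$$
Combining these estimates, we get for all tame $v$ simultaneously
$$-\phi^-(\mu v+2\delta p)-\xi\le\mu_nv-\mu v\le\phi^+(\mu v+2\delta p)+\xi,$$
where
$$\xi=7\delta p+|\mu_n(\ast)-a|+\frac1n\sum_k|n_k-c|+\frac Jn .$$
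By (B.2),
$$\mathbb E[\xi]\le7\delta p+\sqrt{\frac an}+\frac p{\sqrt c}+\frac{pc}{2N}\le10\delta p .$$
Since $\mu v\ge a$, property (i) holds for $Q_V$ whenever all entries of $V$ are tame.

*4. Comparison of two experiments.* In the first experiment the $L$ entries of $V$ are drawn independently from $\pi$, and in the second from $\pi'$. In both, we then draw a sample from $Q_V$ and compute $B$. Let $\mathcal L$ be the event that $n_k\le M$ for all $k$. Let $\mathcal E$ be the event that some $f\in\mathcal F_L$ has $P_nf\le a+\delta p\,\mathbf 1_{a>0}$ and $B(f)\ge a+(1-\delta)p$.

Consider the following four events in the second experiment.

- The event $\mathcal L$. By Chebyshev's inequality, it fails with probability at most $K/(\delta^2c)\le\delta$.
- The event $\mu_n(\ast)\le a+\delta p\,\mathbf 1_{a>0}$. It fails with probability at most $a/(n\delta^2p^2)\le\delta$.
- The event that every vector of $\{0,1\}^A$ occurs in $V$. It fails with probability at most $2^{KN}\exp(-L\,6^{-KN})\le\delta$.
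- The event that $Q_Vf\le B(f)$ for all $f$. Conditioning on $V$ shows that it fails with probability at most $\eta$.

Suppose all four occur. Some $v_j$ vanishes on the visited points of $A$ and equals $1$ on the rest of $A$. For this index, $P_nf_j=\mu_n(\ast)$ and
$$B(f_j)\ge\mu v_j\ge a+p(1-M/N)\ge a+(1-\delta)p .$$
Hence $\mathcal E\cap\mathcal L$ has probability at least $1-\eta-3\delta$ in the second experiment.

The hidden points have the same law in both experiments and are independent of $V$. Given hidden points in $\mathcal L$, the vectors $(v_j(\omega_1),\dots,v_j(\omega_n))$, $j\le L$, are independent, and by Theorem 3.1 their law is the same in both experiments. These vectors make up the observed sample, and $\mathcal E$ depends only on that sample and on the randomization of $B$. So $\mathcal E\cap\mathcal L$ has the same probability in the first experiment.

By averaging, there is a list $V$ of tame vectors such that $\mathcal E$ has probability at least $1-\eta-3\delta$ under $Q=Q_V$. This proves (ii). □

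PROOF OF THEOREM 5.1. We apply the results of Appendix A with $x=n\tau$, so that $e^{-x}=e^{-\varepsilon}/(4n^2)$. Each of the first two steps uses at most $2n^2$ applications. We write $s_k=k/n$ and note that $\tau\ge2/n$.

*1. Validity.* Since $\widehat B$ increases with the class, it suffices to bound the probability that (i) fails for finite subclasses, and then to take an increasing union. We thus assume in this step that $\mathcal F$ is finite, and break ties according to a fixed order.

For $a\in\{0,1/n,\dots,1\}$, let $f_a$ maximize $Pf$ subject to $P_nf\le a$. Let $g_{a,k}$ maximize $Pg$ subject to $P''_kg\le u_{1-s_k}(a)$. Each is considered only when its constraint can be met.

A uniform random permutation of the sample changes neither its law nor $f_a$. Theorem A.1 without replacement therefore gives $P''_kf_a\le u_{1-s_k}(a)$, except with probability $e^{-x}$. The function $g_{a,k}$ is independent of the first $k$ observations, so the i.i.d. case gives $Pg_{a,k}\le u_{s_k}(P'_kg_{a,k})$, except with probability $e^{-x}$.

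Suppose these inequalities hold for all $a$ and $k$. For $f\in\mathcal F$ and $a=\lceil nP_nf\rceil/n$, we obtain for every $k$
$$Pf\le Pf_a\le Pg_{a,k}\le u_{s_k}(S_k(P_nf)).$$
Since also $Pf\le1$, this proves (i).

*2. Deviations on the two parts.* The process $k(P'_k-P)$ is the conditional expectation of $n(P_n-P)$ given the first $k$ observations, and similarly for the second part. Jensen's inequality yields
$$\mathbb E\Big[\sup_{Pg\le t}P'_kg-Pg\Big]\le\frac{\psi^+(t)}{s_k},\qquad\mathbb E\Big[\sup_{Pg\le t}Pg-P''_kg\Big]\le\frac{\psi^-(t)}{1-s_k}.$$
The variances in these subclasses are at most $t$. We apply Theorem A.2 to both suprema, for all $k$ and all $t\in\{1/n,\dots,1\}$.

For a function $g$ with $Pg=q$, choose such a $t$ in $[q,q+1/n]$, and use $\sqrt{2t\tau}\le\sqrt{2q\tau}+\tau$. Outside the exceptional events, for all $g$ and $k$, and all $\phi^\pm,\delta$ as in (ii),
$$P'_kg\le q+\frac{d^+(q)}{s_k},\qquad P''_kg\ge q-\frac{d^-(q)}{1-s_k}, \tag{B.4}$$
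where $d^\pm(q)=(1+\delta)\phi^\pm(q+1/n)+\sqrt{2q\tau}+3\tau/\delta$.

*3. Size of the bound.* Put $h^\pm(q)=(1+\delta)d^\pm(q)+2\sqrt{q\tau}+2\tau/\delta$, so that $(1+\delta)h^\pm\le\tilde\phi^\pm$ on $[0,1]$.

Let $g$ satisfy the constraint defining $S_k(a)$, let $q=Pg$, and let $y=\min(q,P''_kg)$. Then $\sqrt y\le\sqrt{\bar a}+\sqrt{\tau/(1-s_k)}$, which implies $y\le\bar a+2\sqrt{y\tau/(1-s_k)}$. By (B.4), $y\ge q-d^-(q)/(1-s_k)$. Since $y\le q$ and $\bar a\le a+\tau$, it follows that
$$q\le a+\frac{h^-(q)}{1-s_k}. \tag{B.5}$$
The first inequality in (B.4) gives
$$u_{s_k}(P'_kg)\le q+\frac{d^+(q)+2\sqrt{q\tau}+2\sqrt{d^+(q)\tau}+\tau}{s_k}\le q+\frac{h^+(q)}{s_k}. \tag{B.6}$$
If no $g$ satisfies the constraint, then $u_{s_k}(S_k(a))=\tau/s_k$. This is at most the right-hand side of (B.6) at $q=0$, and $q=0$ satisfies (B.5).

It remains to pass from $s_k$ to an arbitrary $s\in(0,1)$. If $n<4/\delta$, then $\Gamma(a;\tilde\phi^-,\tilde\phi^+)\ge\tilde\phi^+(0)\ge1$ and there is nothing to prove. Otherwise take $k=\lceil s(n-2)\rceil$. Then $s_k\ge(1-2/n)s$ and $1-s_k\ge(1-2/n)(1-s)$, while $(1-2/n)^{-1}\le1+\delta$. Thus (B.5) and (B.6) remain true with $s$ and $\tilde\phi^\pm$ in place of $s_k$ and $h^\pm$ on their right-hand sides. So $\widehat B(a)$ is at most the supremum in (5.1) for this $s$, which proves (ii). □

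PROOF OF COROLLARY 5.1. For $\phi^\pm=w_\rho$ with $\rho>0$, the largest $q$ allowed in (5.1) exceeds $\rho$ and solves $(1-s)(q-a)=\sqrt{\rho q}$. Hence
$$\sqrt{\rho q}=\frac{\rho+\sqrt{\rho^2+4(1-s)^2a\rho}}{2(1-s)},\qquad q+\frac{w_\rho(q)}s=a+\frac{\sqrt{\rho q}}{s(1-s)},$$
and $\Gamma(a;w_\rho,w_\rho)=a+H(a,\rho)$. The relations (5.2) follow from $\max_ss(1-s)^2=4/27$, from $s(1-s)\le1/4$, and from the choice $s=1/2$. As $H$ is non-decreasing in both arguments, they imply $4w_\rho(a)\le H(a,\rho)\le10w_\rho(a)$. We also note that $w_\rho$ is $\frac12$-Lipschitz.

For (i), apply Theorem 5.1 with $\phi^\pm=w_{r^*}$ and $\delta=\min(1,\sqrt{\tau/r^*})$, where $\delta=1$ if $r^*=0$. Using $(1+\delta)^3\le1+7\delta$ and $1/n\le\tau/2$, we find
$$\tilde\phi^\pm(r)\le\big(\sqrt{r^*}+(7+2+10+16)\sqrt\tau\big)\sqrt{\max(r,r^*,\tau)}\le w_{\rho'}(r),$$
with $\rho'=(\sqrt{r^*}+35\sqrt\tau)^2$. The claim follows since $\Gamma$ is non-decreasing in $\phi^\pm$.

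For (ii), set $\delta_0=\delta/32$, $\rho_0=\rho/(1+15\delta_0)^2$ and $p=(1-\delta_0)H(a,\rho_0)$. Then $p\ge w_{\rho_0}(a)$, so $2p^2\ge\rho_0(a+p)$. Theorem 5.2 therefore applies with $\delta_0$ and $\phi^\pm=w_{\rho_0}$ when $n\rho$ is large enough. The resulting distribution has $\psi(r)=0$ for $r<a$. For $r\ge a$ we have $p\le10w_{\rho_0}(r)$, hence
$$\psi(r)\le w_{\rho_0}(r)+\tfrac32\delta_0p\le(1+15\delta_0)w_{\rho_0}(r)\le w_\rho(r).$$
Thus $r^*\le\rho$. Finally, $H$ is homogeneous of degree one, so $H(a,\rho_0)\ge(\rho_0/\rho)H(a,\rho)$. This gives $(1-\delta_0)p\ge(1-\delta)H(a,\rho)$, while $p\le H(a,\rho)$. □

PROOF OF COROLLARY 5.2. For constant moduli,
$$\Gamma(a;\alpha,\beta)=a+\inf_{0<s<1}\Big(\frac\alpha{1-s}+\frac\beta s\Big)=a+(\sqrt\alpha+\sqrt\beta)^2 .$$
If $\tau>1$, the second inequality in (i) is trivial. Otherwise apply Theorem 5.1 with $\phi^\pm=D^\pm\le1$ and $\delta=\sqrt\tau$, which gives $\tilde\phi^\pm\le D^\pm+33\sqrt\tau$. For (ii), apply Theorem 5.2 with $\delta/2$, $\phi^-=\alpha$, $\phi^+=\beta$, $a=0$ and $p=(1-\delta/2)G$. □
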